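\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setup}[theorem]{Setup}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Weak Transport with Several Num\'eraires and\\ Model-independence along the Yield Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Acciaio, Beiglb\"ock and Pammer proved a robust superreplication theorem for a bond market with two caplet smiles and semicontinuous claims that mature at the first expiry. We extend it to any number of expiries, each carrying one caplet or swaption smile, and to claims that depend on the path of the whole yield curve and on decisions of the holder. No moment assumption is needed. For Borel claims there is no duality gap and a cheapest pathwise superhedge exists. This can fail once a second smile is quoted at one expiry.

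Each smile prescribes a law under its own num\'eraire, so the constraints are no longer marginals of a single measure. For claims maturing at the first expiry we still obtain a weak transport problem with convex potentials. We also compute the sharp upper bound for Bermudan swaptions and, given caplet prices, both sharp bounds for European swaptions.

\medskip
\noindent\emph{keywords:} fixed-income markets, superreplication, weak transport, Bermudan swaptions
\end{abstract}

\section{Introduction}

Model-independent finance, which goes back to Hobson \cite{Ho98}, reads vanilla option prices as marginal constraints on a martingale measure. For interest rates this reading needs care. The smile of a rate determines its law only under the measure whose num\'eraire is the annuity of that rate, and different rates have different annuities.

Acciaio, Beiglb\"ock and Pammer \cite{ABP} treated caplets on two consecutive periods $[T_1,T_2]$ and $[T_2,T_3]$. Both are options to exchange the $T_2$-bond for another bond. Both smiles can therefore be read under the $T_2$-forward measure, and the pricing problem becomes a weak transport problem in the sense of \cite{GRST}. Their main result \cite[Theorem~1.3]{ABP} is the superreplication duality for upper semicontinuous functions of the two bond prices at $T_1$.

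Three consecutive periods have no bond in common, so this reduction stops at two smiles. In the present paper we treat a tenor structure of arbitrary length. In place of a common num\'eraire we use the fact that, in units of the last bond, every bond price is affine in each of the quoted rates separately.

\subsection{Robust pricing setting}

We identify a portfolio of bonds with a linear form on the space $\R^{n+1}$ of price vectors $s=(s^1,\dots,s^{n+1})$, and we write $|s|:=\sum_j s^j$.

\begin{setup}\label{setup}
Bonds with maturities $T_1<\dots<T_{n+1}$ are traded at the dates $0=T_0<T_1<\dots<T_n$. For each $i\le n$ we are given portfolios $M_i$ and $N_i\neq0$ that have nonnegative coefficients and involve only the bonds $j>i$. The $i$-th rate is
\[
Y^i(s):=\frac{L_i(s)}{N_i(s)},\qquad\text{where } L_i(s):=s^i-M_i(s),
\]
and it takes values in $(0,\infty)$. The options $(L_i-KN_i)^+$ with expiry $T_i$ are traded at time zero for all $K>0$.
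\end{setup}

\begin{example}
Let $\delta_i=T_{i+1}-T_i$. The \emph{caplet market} is given by $M_i=0$ and $N_i=s^{i+1}$. Then $(Y^i-1)/\delta_i$ is the simple forward rate, which may be negative. The market of \cite{ABP} is the caplet market with $n=2$.

If $M_i=s^{e(i)}$ and $N_i=\sum_{i<j\le e(i)}\delta_{j-1}s^j$ for some $e(i)>i$, then $Y^i$ is the swap rate for $[T_i,T_{e(i)}]$ and the traded options are swaptions. The choice $e(i)=n+1$ gives the co-terminal swaptions, to which models for Bermudan swaptions are usually calibrated. These families of rates are those of the generic market models of \cite{PvR}.
\end{example}

\subsection{Robust superreplication theorem}

Our num\'eraire is the basket that contains one bond of each maturity, with redemptions reinvested as explained in Section~\ref{s:disc}. Discounted price vectors lie in
\[
\cS:=\{s\in\R^{n+1}:\ |s|=1,\ s^{n+1}>0,\ L_i(s)>0\text{ for all } i\},
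\]
and $S_0\in\cS$ is given. The options with expiry $T_i$ have prices $\int(y-K)^+\nu_i(dy)$, where $\nu_i$ is a measure on $(0,\infty)$ with
\begin{equation}\label{eq:consistent}
\int 1\,d\nu_i=N_i(S_0),\qquad \int y\,\nu_i(dy)=L_i(S_0).
\end{equation}
Condition \eqref{eq:consistent} is necessary for the existence of a model, and it is our only assumption on the data.

To cover callable products, we let the holder announce at each date $T_t$ a decision $\xi_t$ from a compact metric space $A$. For other products $A$ is a single point. Each rate is frozen at its expiry, so the path space is
\[
\Omega:=\{(S_t,\xi_t)_{t=1}^n\in(\cS\times A)^n:\ Y^i_t=Y^i_i\text{ for all }t\ge i\},\qquad Y^i_t:=Y^i(S_t).
\]
We write $Z^i:=Y^i_i$ for the $i$-th fixing. The set $\cQ$ of \emph{models} consists of the probabilities $\Q$ on $\Omega$ under which $(S_t)_{t=0}^n$ is a martingale in the filtration of $(S,\xi)$ and
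\begin{equation}\label{eq:calib}
\E_\Q[N_i(S_n)f(Z^i)]=\nu_i(f)\qquad\text{for all $i$ and all Borel }f\ge0 .
\end{equation}
A calibrated martingale with adapted decisions on any other stochastic basis induces an element of $\cQ$ through its law. The robust price of a discounted payoff $\Phi$ is
\[
P(\Phi):=\sup_{\Q\in\cQ}\E_\Q[\Phi].
\]

A semi-static portfolio consists of Borel functions $\psi_i$ that are $\nu_i$-integrable, and of $\R^{n+1}$-valued functions $H_t$ of the path up to time $t$. It costs $\nu(\psi):=\sum_i\nu_i(\psi_i)$, and its terminal value is
\[
W^{\psi,H}:=G^\psi(S_n)+\sum_{t=0}^{n-1}H_t\cdot(S_{t+1}-S_t),\qquad G^\psi(s):=\sum_{i=1}^nN_i(s)\,\psi_i(Y^i(s)).
\]
To measure growth, fix $c\ge0$ and convex $\nu_i$-integrable functions $\theta_i\colon(0,\infty)\to[0,\infty)$, and put
\[
\Theta:=c+\sum_{t=1}^nG^\theta(S_t).
\]
Options on bond portfolios are bounded in our units, so for them $\theta=0$ suffices.

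Finally, let $J_i$ be the smallest interval of full $\nu_i$-measure. An endpoint belongs to $J_i$ exactly when it is an atom of $\nu_i$. Let $\Omega_\nu\subseteq\Omega$ be the set of paths on which each $Y^i$ stays in $J_i$ and remains constant once it has reached an endpoint of $J_i$. Every model is concentrated on $\Omega_\nu$. If all calls and puts have positive prices, as for lognormal smiles, then $\Omega_\nu=\Omega$.

\begin{theorem}\label{thm:main}
Under Setup~\ref{setup} and \eqref{eq:consistent}, the set $\cQ$ is nonempty and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\Phi\colon\Omega\to[-\infty,\infty)$ be upper semicontinuous with $\Phi\le\Theta$. Then $P(\Phi)$ is attained and
\[
P(\Phi)=\inf\{\nu(\psi):\ W^{\psi,H}\ge\Phi\text{ on }\Omega\}.
\]
Here $\psi_i$ is continuous, $|\psi_i(y)|$ is bounded by a multiple of $1+y+\theta_i(y)$, and $H$ is Borel. If $\Phi$ is bounded above, then finitely many options and bounded continuous $H$ suffice.
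\item Let $\Phi\colon\Omega\to\R$ be Borel with $\Phi\ge-\Theta$ and $P(\Phi)<\infty$. Then
\[
P(\Phi)=\min\{\nu(\psi):\ W^{\psi,H}\ge\Phi\text{ on }\Omega_\nu\}.
\]
Here $\psi_i\colon J_i\to(-\infty,\infty]$ is Borel and $\nu_i$-integrable, and $H$ is universally measurable.
\end{enumerate}
\end{theorem}

\begin{remark}
The restriction to one smile per expiry cannot be dropped from (b). In Example~\ref{ex:sharp} we add the caplets on $[T_1,T_3]$ to the market of \cite{ABP}, and a duality gap appears for a bounded Borel claim.
\end{remark}

The closest result after \cite{ABP} that we know of is the fundamental theorem of weak transport \cite{BPRS}. It gives dual attainment for costs that are semicontinuous in the measure argument, and it includes the non-convex problem of \cite{ABP}; see \cite{Pr} for convexity of the potentials. These results concern two marginals. Dual attainment for several assets and periods is studied in \cite{CLS}, where all marginals are prescribed under one measure. We are not aware of an earlier superreplication theorem for a strip of more than two caplet or swaption smiles. Part (b) should be compared with martingale transport \cite{BHP}, where pathwise duality for Borel claims and dual attainment both fail in general and are restored by a quasi-sure formulation \cite{BNT}.

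Our proof adapts several known techniques. The minimax argument for (a) follows \cite{BHP}, and the sum of all assets serves as a num\'eraire in \cite{Yan}. The passage to Borel claims by capacitability follows \cite{Ke,BNT}. Backward induction with semianalytic functions and the use of finitely supported martingale measures come from \cite{BN,BFM}. Adding the holder's decisions to the path space follows \cite{HN,ADOT}. Lemmas~\ref{lem:product} and~\ref{lem:positive} are what makes these techniques work with several num\'eraires.

\subsection{Weak transport formulation}

For claims that mature at $T_1$ the dynamics can be removed from both sides of the duality. Given a probability $\rho$ on $\cS$, let $\rho^i$ be the image of the measure $N_i(s)\rho(ds)$ under $Y^i$. We write $\le_c$ for the convex order between finite measures, which entails equal masses and equal first moments.

\begin{theorem}\label{thm:wot}
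Let $\Phi=\varphi(S_1)$ satisfy the assumptions of Theorem~\ref{thm:main}(a) or (b). Then
\begin{align}
P(\Phi)&=\sup\{\rho(\varphi):\ \rho^1=\nu_1,\ \rho^i\le_c\nu_i\text{ for }i\ge2\}\label{eq:wot1}\\
&=\inf\{\nu(\psi):\ \varphi\le G^\psi,\ \psi_2,\dots,\psi_n\text{ real-valued and convex}\},\label{eq:wot2}
\end{align}
with $\psi$ from the respective class. In case (b) the inequality $\varphi\le G^\psi$ is required on $\{s:Y^i(s)\in J_i\text{ for all }i\}$, and the infimum is attained.
\end{theorem}

The corresponding hedge is given in \eqref{eq:tangent} below. It is rebalanced only at $T_1$, and its position in the $i$-th swap and annuity depends on $Y^i_1$ alone.

\subsection{Organisation of the paper}

Section~\ref{s:pricing} explains the discounting, recovers the theorem of \cite{ABP}, and states the sharp bounds for swaptions. Section~\ref{s:proofs} contains the proofs and the counterexample.

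\section{Robust pricing problem}\label{s:pricing}

\subsection{On discounting}\label{s:disc}

At $T_i$ the $i$-th bond pays one unit of currency. By the definition of $Z^i$, this is the price of the portfolio $M_i+Z^iN_i$ at that date, and we reinvest the redemption in this portfolio. This produces $n+1$ self-financing assets that live until $T_n$ and satisfy $Y^i_t=Z^i$ for $t\ge i$. The vector $S_t$ lists their prices divided by their sum. A payment of $x$ units of currency at $T_t$ has discounted value $xS^t_t$. An option with expiry $T_i$ and physical settlement has terminal value $N_i(S_n)(Z^i-K)^+$, which explains \eqref{eq:calib}.

Consider the caplet market with $n=2$. The variables used in \cite{ABP} are $x=s^1/s^2=Y^1$ and $y=s^3/s^2=1/Y^2$. A payoff of $\hat\Phi(x,y)$ units of the $T_2$-bond corresponds to $\varphi=s^2\hat\Phi$, and $\varphi\le G^\psi$ reads
\[
\hat\Phi(x,y)\le\psi_1(x)+y\,\psi_2(1/y).
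\]
The last term is convex in $y$ when $\psi_2$ is convex, and minus its derivative is the dynamic position $\Delta(y)$ of \cite{ABP}. Growth of order $r$ corresponds to $\theta_1(z)=C(1+z^r)$ and $\theta_2(z)=Cz^{1-r}$. Hence \cite[Theorem~1.3]{ABP} is a special case of Theorem~\ref{thm:wot}. That theorem also admits the value $0$ for $x$ and $y$. To cover this, translate both variables by $1$ and extend $\hat\Phi$ by $-\infty$ outside $[1,\infty)^2$.

\subsection{Robust pricing of swaptions: primal and dual optimizers}\label{s:swaptions}

A \emph{Bermudan option} is given by portfolios $\ell_1,\dots,\ell_m$ and dates $t_1,\dots,t_m\in\{1,\dots,n\}$. The holder may choose at most one $k$, at the date $T_{t_k}$, and then receives $\ell_k(S_{t_k})$. Formally $A=\{0,\dots,m\}$, and $k$ is chosen if $\xi_{t_k}=k$ and nothing was chosen earlier. We put $\ell_0:=0$. In every market of Setup~\ref{setup}, the robust price is the value of a finite-dimensional convex program.

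\begin{proposition}\label{prop:berm}
The robust price of a Bermudan option equals
\[
\min\Big\{\sum_{i=1}^n\int\max_{0\le k\le m}(a_{ki}+b_{ki}y)\,\nu_i(dy):\ \ \ell_k=\sum_{i=1}^n(a_{ki}N_i+b_{ki}L_i)\text{ for }0\le k\le m\Big\}.
\]
\end{proposition}

For the rest of this section we work in the caplet market. There the standard Bermudan swaption needs only one strike per expiry.

\begin{proposition}\label{prop:coterminal}
Suppose that the holder may enter, at any one date $T_t$ with $1\le t\le n$, the payer swap $\ell_t=\sum_{i=t}^n(s^i-K_is^{i+1})$, where $K_i=1+\delta_iK$. The robust price of this right is
\[
\min\Big\{\sum_{i=1}^n\int\big((1+\lambda_i)y-K_i-\lambda_{i+1}\big)^+\nu_i(dy):\ \ \lambda_2,\dots,\lambda_n\ge0,\ \lambda_1=\lambda_{n+1}=0\Big\}.
\]
\end{proposition}

The choice $\lambda=0$ is the familiar bound by the price of the cap.

For European swaptions we can determine both ends of the price interval. Let $\chi_i\colon(0,S_0^i)\to(0,\infty)$ be a nondecreasing function that maps Lebesgue measure to the law of $1/y$ under $y\,\nu_i(dy)$. Put
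\[
\alpha_i(u):=\int_0^u\chi_i(r)\,dr,\qquad\beta_i(u):=S_0^{i+1}-\alpha_i(S_0^i-u).
\]
Both are increasing bijections from $[0,S_0^i]$ onto $[0,S_0^{i+1}]$.

\begin{proposition}\label{prop:euro}
Let $\Phi=(\sum_jc_jS_1^j)^+$ with $c_2,\dots,c_{n+1}\ge0$. Then
\begin{align}
\max_{\Q\in\cQ}\E_\Q[\Phi]&=\max_{0\le u\le S_0^1}\Big\{c_1u+c_2\beta_1(u)+\sum_{i=2}^nc_{i+1}\,\beta_i\circ\dots\circ\beta_2\circ\beta_1(u)\Big\},\label{eq:up}\\
\min_{\Q\in\cQ}\E_\Q[\Phi]&=\max_{0\le u\le S_0^1}\Big\{c_1u+c_2\beta_1(u)+\sum_{i=2}^nc_{i+1}\,\alpha_i\circ\dots\circ\alpha_2\circ\beta_1(u)\Big\}.\label{eq:low}
\end{align}
\end{proposition}

This covers calls on coupon bonds and receiver swaptions with nonnegative strike. Puts and payer swaptions follow by parity.

\begin{itemize}
\item \emph{Upper bound.} One model attains \eqref{eq:up} for all these claims at once. In it, all fixings are known at $T_1$ and are comonotone. By Proposition~\ref{prop:berm} with $m=1$, an optimal superhedge uses one strike per expiry.
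\item \emph{Lower bound.} Let $u\in(0,S_0^1)$ be a maximizer in \eqref{eq:low}. Put $v_2=\beta_1(u)$ and $\gamma_{n+1}=c_{n+1}$, and for $2\le i\le n$ put $v_{i+1}=\alpha_i(v_i)$, $k_i=\chi_i(v_i)$ and $\gamma_i=c_i+k_i\gamma_{i+1}$. An optimal subhedge is
\begin{equation}\label{eq:sub}
(c_1s^1+\gamma_2s^2)^+-\sum_{i=2}^n\gamma_{i+1}(k_is^i-s^{i+1})^+ .
\end{equation}
It is long a floorlet on the first period and short one caplet on each later period. If the maximum is attained at an endpoint, the bound is $0$ or the price of the underlying portfolio.
\end{itemize}

\begin{example}
Suppose that the $i$-th smile is lognormal, with $\log Z^i$ having standard deviation $\eta_i$. With $\mathcal N$ the standard normal distribution function, $\alpha_i$ and $\beta_i$ map $S_0^i\mathcal N(z)$ to $S_0^{i+1}\mathcal N(z-\eta_i)$ and $S_0^{i+1}\mathcal N(z+\eta_i)$, respectively. For a call with expiry $T_1$ on the $T_{n+1}$-bond, both bounds are then Black prices. The attainable total implied volatilities form the interval
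\[
\big[(\eta_1-\eta_2-\dots-\eta_n)^+,\ \eta_1+\eta_2+\dots+\eta_n\big].
\]
\end{example}

For $n=2$ and options on a zero-coupon bond, the extremal models were found in \cite[Section~2.2]{ABP}. The upper bound in that case is also the exchange option bound of Tehranchi \cite{Te}, who showed that it corresponds to composing the boundary curves of lift zonoids. Formula \eqref{eq:up} builds on this idea. Optimizing over strikes, as in Propositions~\ref{prop:berm} and~\ref{prop:coterminal}, is in the spirit of the basket bounds of \cite{HLW}.

\section{Weak transport problem with several num\'eraires}\label{s:proofs}

\subsection{Notation and setting}

For $y\in(0,\infty)^n$ define $\sigma=\sigma(y)\in\R^{n+1}$ by the backward recursion
\[
\sigma^{n+1}=1,\qquad\sigma^i=M_i(\sigma)+y^iN_i(\sigma).
\]
By induction, $\sigma^i$ is positive, depends only on $y^i,\dots,y^n$, and is affine in each of these variables. The map $\bar\sigma:=\sigma/|\sigma|$ is a homeomorphism from $(0,\infty)^n$ onto $\cS$, with inverse $(Y^1,\dots,Y^n)$. We record two more consequences of the triangular form of Setup~\ref{setup}.

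\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} The forms $L_i,\dots,L_n,N_n$ are a basis of the linear forms in $s^i,\dots,s^{n+1}$. Hence every linear form $\ell$ equals $G^\psi$ with affine $\psi_i$, and $\nu(\psi)=\ell(S_0)$ by \eqref{eq:consistent}. Since $|s|=1$ on $\cS$, the same holds for affine functions of $s$. In particular, by moving $H_0\cdot(S_n-S_0)$ into the static part, we may always assume $H_0=0$.
\item\label{T2} Let $q\in\R^{n+1}$. Suppose that, for each $i$, the numbers $L_i(q)$ and $N_i(q)$ are both zero or both positive. Then $q=0$ or $q$ is a positive multiple of a point of $\cS$. Indeed, $N_n$ is a positive multiple of the last coordinate, so $q^{n+1}\ge0$. Backward induction on $i$ shows that all coordinates vanish if $q^{n+1}=0$, and that all $N_i(q)$, $L_i(q)$ and $q^i$ are positive otherwise.
\end{enumerate}

The next lemma produces martingale transitions with a prescribed law for each rate under its own annuity.

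\begin{lemma}\label{lem:product}
Let $s=\bar\sigma(y)$, and let $\kappa_i$ be probabilities on $(0,\infty)$ with means $y^i$. Let $\Lambda(s;\kappa)$ be the image under $\bar\sigma$ of
\[
\frac{|\sigma(z)|}{|\sigma(y)|}\,\kappa_1(dz^1)\cdots\kappa_n(dz^n).
\]
Then $\Lambda(s;\kappa)$ is a probability on $\cS$ with barycenter $s$, and for all $i$ and all Borel $f\ge0$,
\begin{equation}\label{eq:product}
\int N_i\,f(Y^i)\,d\Lambda(s;\kappa)=N_i(s)\,\kappa_i(f).
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma$ is affine in each variable, its integral under $\kappa_1\otimes\dots\otimes\kappa_n$ is $\sigma(y)$. This gives the mass and the barycenter. The left side of \eqref{eq:product} is the integral of $N_i(\sigma(z))f(z^i)/|\sigma(y)|$ under the product measure. It factorizes because $N_i(\sigma(z))$ does not depend on $z^i$.
\end{proof}

Take $\kappa_i=\nu_i/N_i(S_0)$, let $S_1=\dots=S_n$ have law $\Lambda(S_0;\kappa)$, and let $\xi$ be constant. This is a model, so $\cQ\neq\emptyset$.

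For any $\Q\in\cQ$, the process $Y^i$ is a martingale under the equivalent finite measure $N_i(S_n)\Q$, because $N_i(S)Y^i=L_i(S)$ is a $\Q$-martingale. Its terminal value lies in $J_i$ almost surely. Therefore $\Q(\Omega_\nu)=1$.

\begin{lemma}\label{lem:weak}
Let $\Q\in\cQ$, and let $(\psi,H)$ be a portfolio from either class of Theorem~\ref{thm:main}. If the negative part of $W^{\psi,H}$ is $\Q$-integrable, then $\E_\Q[W^{\psi,H}]=\nu(\psi)$.
\end{lemma}

\begin{proof}
By \eqref{eq:calib}, $G^\psi(S_n)$ is integrable with mean $\nu(\psi)$. The remainder is the terminal value of a martingale transform in the completed filtration, and its negative part is integrable. In finite discrete time such a transform is a martingale \cite[Theorem~5.14]{FS}.
\end{proof}

Let $\psi_i$ be convex with right derivative $\psi_i'$, and consider the portfolio
\[
\ell_{t,i}:=\psi_i(Y^i_t)\,N_i+\psi_i'(Y^i_t)\,(L_i-Y^i_tN_i).
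\]
We have $\ell_{t,i}(S_t)=N_i(S_t)\psi_i(Y_t^i)$, and $\ell_{t,i}(S_n)\le N_i(S_n)\psi_i(Z^i)$ by convexity. Hence
\begin{equation}\label{eq:tangent}
N_i(S_t)\,\psi_i(Y^i_t)\le N_i(S_n)\,\psi_i(Z^i)-\ell_{t,i}(S_n-S_t).
\end{equation}
If $\psi_i$ is defined only on $J_i$, this holds on $\Omega_\nu$ with $\psi_i':=0$ at the endpoints.

By \eqref{eq:tangent}, $\Theta$ has a superhedge of cost $c+n\nu(\theta)$ from the class in Theorem~\ref{thm:main}(a). Lemma~\ref{lem:weak} gives $P(\Theta)\le c+n\nu(\theta)$, so all expectations in the theorem are well defined. The same lemma gives $\E_\Q[\Phi]\le\nu(\psi)$ for every superhedge of $\Phi$ and every model, the case $\E_\Q[\Phi]=-\infty$ being trivial. It remains to prove the reverse inequalities and attainment.

We will twice use the following minimax theorem \cite{Fan}. If $F$ is a real function on a product of two convex sets, affine in each variable, and if the first set is compact Hausdorff and $F$ is continuous in the first variable, then $\max_x\inf_yF(x,y)=\inf_y\max_xF(x,y)$.

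\subsection{Duality for semicontinuous payoffs}

Let $\bar\cS$ be the closure of $\cS$, and let $\bar\Omega$ be the closure of $\Omega$ in $(\bar\cS\times A)^n$. Both are compact, and $\Omega=\bar\Omega\cap(\cS\times A)^n$ is open in $\bar\Omega$.

Let $\cW$ be the vector space of all functions $W^{\psi,H}-\nu(\psi)$ in which each $H_t$ is continuous on $(\bar\cS\times A)^t$ and each $\psi_i$ is continuous and piecewise affine with finitely many kinks. For such $\psi$, the function $G^\psi$ is a linear combination of the functions $N_i$, $L_i$ and $(L_i-KN_i)^+$. Thus $\cW\subseteq C(\bar\Omega)$. The option prices prevent mass from escaping to the boundary:

\begin{lemma}\label{lem:compact}
A probability $\Q$ on $\bar\Omega$ annihilates $\cW$ if and only if it is concentrated on $\Omega$ and belongs to $\cQ$. In particular, $\cQ$ is weakly compact.
\end{lemma}

\begin{proof}
Models annihilate $\cW$ by Lemma~\ref{lem:weak}. Conversely, let $\Q$ annihilate $\cW$. Then $S$ is a martingale, and for all $K>0$,
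\[
\E_\Q[(L_i-KN_i)^+(S_n)]=\int(y-K)^+d\nu_i,\qquad\E_\Q[(N_i-L_i/K)^+(S_n)]=\int(1-y/K)^+d\nu_i .
\]
Let $K\to\infty$ in the first identity and $K\to0$ in the second. Both right sides tend to $0$. So, almost surely, the nonnegative numbers $L_i(S_n)$ and $N_i(S_n)$ vanish together. By \ref{T2}, $S_n\in\cS$ almost surely. The conditional expectations $S_t$ of $S_n$ then also lie in $\cS$, whence $\Q(\Omega)=1$. Finally, the first identity for all $K$ implies \eqref{eq:calib}.
\end{proof}

By compactness, for upper semicontinuous functions $u_k\colon\bar\Omega\to[-\infty,\infty)$,
\begin{equation}\label{eq:down}
u_k\downarrow u\quad\Longrightarrow\quad P(u_k)\downarrow P(u).
\end{equation}
Indeed, for real $r<\inf_kP(u_k)$ the sets $\{\Q\in\cQ:\E_\Q[u_k]\ge r\}$ are nonempty, compact and decreasing. Any $\Q$ in their intersection has $\E_\Q[u]\ge r$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
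For $u\in C(\bar\Omega)$, the minimax theorem and Lemma~\ref{lem:compact} give
\[
\inf_{w\in\cW}\max_{\bar\Omega}(u-w)=\max_{\Q\in\mathcal P(\bar\Omega)}\inf_{w\in\cW}\E_\Q[u-w]=P(u).
\]
By \ref{T1}, $w+\max(u-w)$ is a superhedge of $u$ with cost $\max(u-w)$. So duality holds for continuous $u$, with finitely many options and bounded continuous $H$. By \eqref{eq:down} it extends to upper semicontinuous $u$ on $\bar\Omega$. If $\Phi\le r$ for a constant $r$, we extend $\Phi$ by $r$ on $\bar\Omega\setminus\Omega$. The extension is upper semicontinuous, which settles this case.

In general put $\theta^k_i:=(\theta_i-k)^+$. As the $N_i$ are bounded on $\cS$, there are constants $r_k$ with $\Phi\le r_k+\sum_tG^{\theta^k}(S_t)$. Hence
\[
\Phi\wedge r_k\le\Phi\le\Phi\wedge r_k+\sum_{t=1}^nG^{\theta^k}(S_t).
\]
By \eqref{eq:tangent}, the last sum has a superhedge of cost $\varepsilon_k:=n\nu(\theta^k)$, and $\varepsilon_k\to0$. The infimum in (a) is therefore at most $P(\Phi\wedge r_k)+\varepsilon_k\le P(\Phi)+\varepsilon_k$, which proves duality. Moreover,
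\[
\E_\Q[\Phi]=\inf_k\big(\E_\Q[\Phi\wedge r_k]+\varepsilon_k\big)
\]
is upper semicontinuous in $\Q\in\cQ$, so $P(\Phi)$ is attained.
\end{proof}

\subsection{Duality and dual attainment for Borel payoffs}

Compactness on the dual side comes from the following normalization.

\begin{lemma}\label{lem:positive}
Let $\psi_i\colon(0,\infty)\to\R$ satisfy $G^\psi\ge0$ on $\cS$. By adding affine functions to the $\psi_i$, one can make all of them nonnegative without changing $G^\psi$.
\end{lemma}

\begin{proof}
Suppose that, for some $i<n$,
\begin{equation}\label{eq:tail}
\sum_{k\ge i}N_k(\sigma(y))\,\psi_k(y^k)\ge0\qquad\text{for all }y\in(0,\infty)^n.
\end{equation}
For $i=1$ this is the assumption. The variable $y^i$ enters \eqref{eq:tail} only through $\psi_i(y^i)$. Hence $b:=\inf\psi_i$ is finite, and
\[
bN_i(\sigma(y))+\sum_{k>i}N_k(\sigma(y))\,\psi_k(y^k)\ge0.
\]
Replace $\psi_i$ by $\psi_i-b\ge0$. By \ref{T1}, the form $bN_i$ can be absorbed by adding affine functions to $\psi_{i+1},\dots,\psi_n$. This leaves $G^\psi$ unchanged and yields \eqref{eq:tail} for $i+1$. For $i=n$, \eqref{eq:tail} says that $\psi_n\ge0$.
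\end{proof}

The cost is unchanged as well, since it equals $\E_\Q[G^\psi(S_n)]$ for any model $\Q$.

Let $\cM$ be the set of finitely supported probabilities on $\Omega_\nu$ under which $(S_t)_{t=0}^n$ is a martingale. They need not be calibrated. Given any $f\colon\bar\Omega\to[0,\infty]$, we say that Borel functions $\psi_i\colon J_i\to[0,\infty]$ \emph{cover} $f$ if
\[
\E_R[f]\le\E_R[G^\psi(S_n)]\qquad\text{for all }R\in\cM.
\]
Let $D(f)$ be the infimum of $\nu(\psi)$ over all covers of $f$. This definition involves no dynamic strategy, so we will not have to take limits of strategies.

\begin{lemma}\label{lem:up}
If $0\le f_k\uparrow f$, then $D(f_k)\uparrow D(f)$. The infimum $D(f)$ is attained when it is finite.
\end{lemma}

\begin{proof}
As $D$ is monotone, we may assume $d:=\sup_kD(f_k)<\infty$. Choose covers $\psi^k$ of $f_k$ with $\nu(\psi^k)\le d+1/k$. Apply Koml\'os' lemma on the disjoint union of the spaces $(J_i,\nu_i)$. It gives finite convex combinations $\tilde\psi^k$ of $\psi^k,\psi^{k+1},\dots$ such that $\tilde\psi^k_i$ converges $\nu_i$-almost everywhere for each $i$. Note that $\tilde\psi^k$ covers $f_k$.

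Define $\psi_i:=\limsup_k\tilde\psi_i^k$ at every point of $J_i$. Fatou's lemma gives $\nu(\psi)\le d$. For $R\in\cM$, expectations are finite sums with positive weights, so
\[
\E_R[f]=\lim_k\E_R[f_k]\le\limsup_k\E_R[G^{\tilde\psi^k}(S_n)]\le\E_R[G^\psi(S_n)].
\]
Thus $\psi$ covers $f$. Taking $f_k=f$ gives attainment.
\end{proof}

\begin{lemma}\label{lem:dp}
Let $f\colon\bar\Omega\to[0,\infty)$ be Borel, and let $\psi$ cover $f$ with $\nu(\psi)<\infty$. Then there is a universally measurable $H$ with $W^{\psi,H}\ge f$ on $\Omega_\nu$. Consequently $P(f)\le D(f)$.
\end{lemma}

\begin{proof}
\emph{Step 1: successors.} The set $B_i:=\{\psi_i<\infty\}$ has full $\nu_i$-measure. It therefore contains the endpoints that belong to $J_i$, and it has points on both sides of every interior point of $J_i$. Put
\[
\Omega':=\Omega_\nu\cap\{Z^i\in B_i\text{ for all }i\}.
\]
On $\Omega_\nu\setminus\Omega'$ we have $G^\psi(S_n)=\infty$, so only $\Omega'$ matters.

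Let $\Omega'_t$ be the Borel set of histories up to time $t$ that satisfy those defining conditions of $\Omega'$ which involve only times $\le t$. The set $\Omega_0'$ is a single point. For $t<n$ and $\omega\in\Omega'_t$, let $\Gamma(\omega):=\{(s,\xi):(\omega,s,\xi)\in\Omega'_{t+1}\}$. Then $\Gamma(\omega)=\bar\sigma(I_1\times\dots\times I_n)\times A$, where
\[
I_i=\begin{cases}\{Y^i_t\}&\text{if $i\le t$ or $Y^i_t$ is an endpoint of $J_i$},\\
B_i&\text{otherwise, if }i=t+1,\\
J_i&\text{otherwise, if }i>t+1.\end{cases}
\]
In particular $\Gamma(\omega)\ne\emptyset$. Call a finitely supported probability on $\Gamma(\omega)$ a \emph{step} if its $s$-barycenter is $S_t$. Every point of $I_i$ is charged by a probability on $I_i$ with at most two atoms and mean $Y^i_t$. Lemma~\ref{lem:product} thus shows:
\begin{equation}\label{eq:charged}
\text{every point of $\Gamma(\omega)$ is charged by some step.}
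\end{equation}

\emph{Step 2: backward induction.} Define $V_n:=f-G^\psi(S_n)$ on $\Omega'$, and
\[
V_t(\omega):=\sup\Big\{\int V_{t+1}(\omega,\cdot)\,dp:\ p\text{ is a step on }\Gamma(\omega)\Big\},\qquad\omega\in\Omega'_t.
\]
As $V_n$ is real-valued and steps exist, $V_t>-\infty$ everywhere. Concatenating steps shows, by backward induction, that for each $r<V_t(\omega)$ there is a finitely supported martingale continuation of $\omega$ in $\Omega'$ under which $V_n$ has mean greater than $r$. Since $\psi$ covers $f$, it follows that $V_0\le0$. By \eqref{eq:charged} and forward induction, all $V_t$ are finite.

Fix $\omega\in\Omega_t'$ and let $C$ be the convex hull of $\{s:(s,\xi)\in\Gamma(\omega)\}$. By \eqref{eq:charged}, an affine function that is nonnegative on $C$ and vanishes at $S_t$ vanishes on all of $C$. So $S_t$ lies in the relative interior of $C$. For $x\in C$, let $g(x)$ be the supremum of $\int V_{t+1}(\omega,\cdot)\,dp$ over finitely supported probabilities $p$ on $\Gamma(\omega)$ with $s$-barycenter $x$. The function $g$ is concave and $g(S_t)=V_t(\omega)$ is finite. Hence $g$ is finite on $C$ and has a supergradient at $S_t$ \cite[Theorems~7.2 and~23.4]{Ro}. This means that
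\[
F_t(\omega,h):=\sup_{(s,\xi)\in\Gamma(\omega)}\big[V_{t+1}(\omega,s,\xi)-h\cdot(s-S_t)\big]-V_t(\omega)
\]
is nonpositive for some $h\in\R^{n+1}$.

\emph{Step 3: measurability.} Parametrize steps by their number of atoms, their atoms and their positive weights. Upper semianalytic functions are stable under sums, under multiplication by positive Borel functions, and under suprema over sections of Borel sets \cite[Lemma~7.30 and Proposition~7.47]{BS}. So each $V_t$ is upper semianalytic, and $F_t(\cdot,h)$ is universally measurable. Since $\cS$ is bounded, $F_t(\omega,\cdot)$ is finite and Lipschitz.

The nonempty closed set $\{h:F_t(\omega,h)\le0\}$ meets a given closed ball if and only if the infimum of $F_t(\omega,\cdot)$ over a countable dense subset of the ball is nonpositive. This is a universally measurable condition on $\omega$. The Kuratowski--Ryll-Nardzewski theorem gives a universally measurable $H_t$ with $F_t(\omega,H_t(\omega))\le0$. Put $H_t:=0$ off $\Omega'_t$.

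On $\Omega'$ we have $V_{t+1}-V_t\le H_t\cdot(S_{t+1}-S_t)$. Summing over $t$ and using $V_0\le0$ yields $f\le W^{\psi,H}$. The last assertion follows from Lemma~\ref{lem:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $u\colon\bar\Omega\to[0,\infty)$ be upper semicontinuous, and let $(\psi,H)$ be a superhedge of $u$ as in part (a), with $H_0=0$. The paths with $S_1=\dots=S_n$ show that $G^\psi\ge0$ on $\cS$. By Lemma~\ref{lem:positive} we may assume $\psi_i\ge0$, and then $\psi$ covers $u$. Part (a) gives $D(u)\le P(u)$. With Lemma~\ref{lem:dp} we obtain
\begin{equation}\label{eq:DP}
D(u)=P(u).
\end{equation}

Fix $m\in\mathbb N$. For $E\subseteq\bar\Omega\times[0,m]$ put
\[
u_E(\omega):=\sup\big(\{0\}\cup\{r:(\omega,r)\in E\}\big),\qquad\operatorname{cap}(E):=D(u_E).
\]
This set function is monotone, and it is continuous along increasing sequences by Lemma~\ref{lem:up}. If $E$ is compact, then $u_E$ is upper semicontinuous. If compact sets $E_k$ decrease to $E$, then $u_{E_k}\downarrow u_E$, so $\operatorname{cap}(E_k)\downarrow\operatorname{cap}(E)$ by \eqref{eq:down} and \eqref{eq:DP}. By Choquet's theorem \cite[III.28]{DM}, these three properties imply that the capacity of a Borel set is the supremum of the capacities of its compact subsets. Apply this to $\{(\omega,r):r\le f(\omega)\}$, where $f\colon\bar\Omega\to[0,m]$ is Borel. Every compact subset $E$ satisfies $D(u_E)=P(u_E)\le P(f)$. Hence $D(f)\le P(f)$. By Lemma~\ref{lem:up}, this extends to all Borel $f\ge0$.

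Now let $\Phi\ge0$, extended by $0$ to $\bar\Omega$. Lemma~\ref{lem:up} provides a cover of cost at most $P(\Phi)$, and Lemma~\ref{lem:dp} turns it into a superhedge.

For $\Phi\ge-\Theta$, let $W'$ be the real-valued Borel superhedge of $\Theta$ obtained from \eqref{eq:tangent}. By Lemma~\ref{lem:weak}, its mean equals its cost in every model. Apply the previous case to $\Phi+W'\ge0$ and subtract $W'$.
\end{proof}

\subsection{Claims maturing at the first expiry}

\begin{proof}[Proof of Theorem~\ref{thm:wot}]
Let $\rho$ be the law of $S_1$ in a model $\Q$. Under $N_i(S_n)\Q$, the process $Y^i$ is a martingale with $Y_1^i\sim\rho^i$ and $Z^i\sim\nu_i$. Hence $\rho^1=\nu_1$ and $\rho^i\le_c\nu_i$.

Conversely, let $\rho$ satisfy these constraints. By \eqref{eq:consistent} and \ref{T1}, its barycenter is $S_0$. Strassen's theorem gives mean-preserving kernels $\kappa_i(y,\cdot)$ that carry $\rho^i$ to $\nu_i$, and we take $\kappa_1(y,\cdot)=\delta_y$. Draw $S_1$ from $\rho$. Given $S_1=s$, draw $S_2=\dots=S_n$ from $\Lambda\big(s;(\kappa_i(Y^i(s),\cdot))_i\big)$. By Lemma~\ref{lem:product} this is a model. This proves \eqref{eq:wot1}.

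If $\rho$ and $\psi$ are admissible in \eqref{eq:wot1} and \eqref{eq:wot2}, then $\rho(\varphi)\le\sum_i\rho^i(\psi_i)\le\nu(\psi)$. For the reverse inequality we may exclude the trivial case $\varphi\equiv-\infty$. Let $(\psi,H)$ be a superhedge from Theorem~\ref{thm:main} with $H_0=0$. Write $I_i=(0,\infty)$ in case (a) and $I_i=J_i$ in case (b).

Fix $s=\bar\sigma(y)$ with $y\in\prod_iI_i$. Let $\kappa_1=\delta_{y^1}$, and for $i\ge2$ let $\kappa_i$ be finitely supported in $I_i$ with mean $y^i$. Integrate the superhedging inequality over the paths with $S_1=s$, $S_2=\dots=S_n\sim\Lambda(s;\kappa)$ and constant decisions. In case (b) these paths lie in $\Omega_\nu$. The dynamic part has mean zero, so \eqref{eq:product} gives
\[
\varphi(s)\le N_1(s)\psi_1(y^1)+\sum_{i\ge2}N_i(s)\,\kappa_i(\psi_i).
\]
For $i\ge2$, the infimum of $\kappa_i(\psi_i)$ over all such $\kappa_i$ is the convex envelope $\hat\psi_i(y^i)$ of $\psi_i$ on $I_i$. It is less than $+\infty$ because the convex hull of $\{\psi_i<\infty\}$ is $I_i$.

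It is also greater than $-\infty$. In case (b) this follows from the last display, on choosing $y^1$ with $\psi_1(y^1)<\infty$. In case (a) the display shows it at one point of the open interval $I_i$, and convexity gives it everywhere.

So $\hat\psi_i$ is real-valued and convex, and it lies between an affine function and $\psi_i$. It therefore belongs to the required class. With $\hat\psi_1:=\psi_1$ we obtain $\varphi\le G^{\hat\psi}$ and $\nu(\hat\psi)\le\nu(\psi)$. Theorem~\ref{thm:main} now yields \eqref{eq:wot2}, with attainment in case (b).
\end{proof}

\subsection{Primal and dual optimizers for swaptions}

For $m\ge1$ let
\[
\cZ_i^m:=\Big\{\big(\nu_i(h_k),\nu_i(yh_k)\big)_{k=0}^m:\ h_k\ge0\text{ Borel},\ \sum_kh_k=1\Big\}.
\]
This set is convex, and it is compact by weak$^*$ compactness in $L^\infty(\nu_i)$. Its support function is $(a_k,b_k)_k\mapsto\int\max_k(a_k+b_ky)\,d\nu_i$. The point given by $h^0_k\equiv1/(m+1)$ lies in its relative interior, because $h^0+(h^0-h)/m$ is admissible whenever $h$ is.

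\begin{proof}[Proof of Proposition~\ref{prop:berm}]
Let $(a,b)$ be admissible and put $\psi_i(y)=\max_k(a_{ki}+b_{ki}y)$. Then $\max_k\ell_k\le G^\psi$. By the martingale property, every model satisfies
\begin{equation}\label{eq:max}
\E_\Q[\Phi]\le\E_\Q\big[\max_k\ell_k(S_n)\big]\le\nu(\psi).
\end{equation}

Consider the injective linear map that sends $q=(q_k)_{k=0}^m\in(\R^{n+1})^{m+1}$ to $(N_i(q_k),L_i(q_k))_{k,i}$. It sends $q_k\equiv S_0/(m+1)$ into the relative interior of $\prod_i\cZ^m_i$. By the formula for the support function of a preimage \cite[Corollary~16.3.1]{Ro}, the minimum in the proposition is attained and equals
\[
\max\Big\{\sum_k\ell_k(q_k):\ \big(N_i(q_k),L_i(q_k)\big)_k\in\cZ_i^m\text{ for all }i\Big\}.
\]

Take a maximizer $q$, with associated functions $h_{ki}$. By \ref{T1}, $\sum_kq_k=S_0$. By \ref{T2}, either $q_k=0$ or $|q_k|>0$ and $q_k/|q_k|\in\cS$. At time $1$, choose $k$ with probability $|q_k|$, and draw $S_1=\dots=S_n$ from
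\[
\Lambda\Big(\frac{q_k}{|q_k|};\Big(\frac{h_{ki}\nu_i}{N_i(q_k)}\Big)_i\Big).
\]
By Lemma~\ref{lem:product}, $S$ is a martingale and $\E[N_i(S_n)f(Z^i)]=\sum_k\nu_i(h_{ki}f)=\nu_i(f)$. Let the holder choose $k$ at the date $T_{t_k}$, and nothing if $k=0$. The expected payoff is $\sum_k\ell_k(q_k)$.
\end{proof}

From now on we work in the caplet market. There we build models from their unnormalized forward measures. Let $\Q_1$ be a finite measure on a space that carries positive variables $Z^1,\dots,Z^n$, and put $\Q_{i+1}:=(Z^i)^{-1}\Q_i$. Suppose that
\begin{equation}\label{eq:fwd}
Z^i\text{ has law }y\,\nu_i(dy)\text{ under }\Q_i,\qquad i=1,\dots,n.
\end{equation}
Then $\Q_j$ has mass $S_0^j$. Under the probability $\Q:=\sum_j\Q_j$, the choice $S_1=\dots=S_n=\bar\sigma(Z)$ defines a model with $\Q_j=S^j_n\Q$, in which all information is revealed at time $1$.

We also use the lift zonoid
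\[
\cZ_i:=\{(\nu_i(yh),\nu_i(h)):0\le h\le1\}=\{(u,v):\ 0\le u\le S_0^i,\ \alpha_i(u)\le v\le\beta_i(u)\}.
\]
The second description is the Neyman--Pearson lemma. The price of the option $(as^i+bs^{i+1})^+$ is $\max_{(u,v)\in\cZ_i}(au+bv)$.

\begin{proof}[Proof of Proposition~\ref{prop:coterminal}]
For admissible $\lambda$,
\[
\sum_{i=t}^n\big((1+\lambda_i)s^i-(K_i+\lambda_{i+1})s^{i+1}\big)=\ell_t(s)+\lambda_ts^t\ge\ell_t(s).
\]
So the caplet portfolio in the statement dominates $\max_{0\le t\le n}\ell_t$. As in \eqref{eq:max}, its cost is an upper bound for the robust price.

The minimization problem in the statement is the Lagrangian dual of
\[
\max\Big\{\sum_i(u_i-K_iv_i):\ (u_i,v_i)\in\cZ_i\text{ for all }i,\ \ v_{i-1}\le u_i\text{ for }i\ge2\Big\}.
\]
The centres $(S_0^i/2,S_0^{i+1}/2)$ lie in the relative interiors of the $\cZ_i$ and satisfy the linear constraints. Hence the two values agree and the minimum is attained \cite[Theorem~28.2]{Ro}. Take a maximizer $(u_i,v_i)_i$, with associated functions $h_i$.

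We construct $\{0,1\}$-valued variables $I_1\le\dots\le I_n$ and the fixings successively, each time extending the space by a Markov kernel. Such an extension does not change the $\Q_j$-laws of the variables already constructed. Start from a single point of $\Q_1$-mass $S_0^1$, with $I_0=0$ and $v_0=0$. Suppose that $\Q_i$ has been defined, with mass $S_0^i$ and $\Q_i(I_{i-1}=1)=v_{i-1}$. Since $v_{i-1}\le u_i\le S_0^i$, a coin toss produces $I_i\ge I_{i-1}$ with $\Q_i(I_i=1)=u_i$. Draw $Z^i$ from the normalization of $h_i\,y\,\nu_i$ if $I_i=1$, and from that of $(1-h_i)\,y\,\nu_i$ if $I_i=0$. Then \eqref{eq:fwd} holds for $i$, and $\Q_{i+1}(I_i=1)=\nu_i(h_i)=v_i$.

In the resulting model, let the holder exercise at the first $t$ with $I_t=1$. The expected payoff is
\[
\sum_i\big(\Q_i(I_i=1)-K_i\,\Q_{i+1}(I_i=1)\big)=\sum_i(u_i-K_iv_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euro}]
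Write $\ell(s)=\sum_jc_js^j$. Both extrema over $\cQ$ are attained by Lemma~\ref{lem:compact}. Let $\Q$ be a model, let $0\le\zeta\le1$ be measurable at time $1$, and put $q_j:=\E_\Q[\zeta S^j_1]=\E_\Q[\zeta S^j_n]$. Conditioning $\zeta$ on $Z^i$ under $S_n^{i+1}\Q$ shows that $(q_i,q_{i+1})\in\cZ_i$, that is,
\begin{equation}\label{eq:chain}
\alpha_i(q_i)\le q_{i+1}\le\beta_i(q_i).
\end{equation}

\emph{Upper bound.} Take $\zeta=1_{\{\ell(S_1)>0\}}$. Then $\E_\Q[\Phi]=\sum_jc_jq_j$, and \eqref{eq:chain} gives ``$\le$'' in \eqref{eq:up}.

For the converse, let $\Q_1$ be Lebesgue measure on $(0,S_0^1)$, let $U_1$ be the identity, and put
\begin{equation}\label{eq:como}
Z^i:=1/\chi_i(U_i),\qquad U_{i+1}:=\alpha_i(U_i).
\end{equation}
We have $\Q_{i+1}=\chi_i(U_i)\Q_i$ and $\alpha_i'=\chi_i$ almost everywhere. By induction, the law of $U_i$ under $\Q_i$ is Lebesgue measure on $(0,S_0^i)$, so \eqref{eq:fwd} holds. Moreover,
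\[
\{U_i>S_0^i-u\}=\{U_{i+1}>S_0^{i+1}-\beta_i(u)\}.
\]
Thus exercising on $\{U_1>S_0^1-u\}$ yields the expression in braces in \eqref{eq:up}.

\emph{Lower bound.} Denote the right side of \eqref{eq:low} by $b$. Given $u$, choose $0\le h\le1$ with $(\nu_1(yh),\nu_1(h))=(u,\beta_1(u))$, and take $\zeta=h(Z^1)$. In every model we have $\E_\Q[\Phi]\ge\sum_jc_jq_j$, with $q_1=u$ and $q_2=\beta_1(u)$. So \eqref{eq:chain} gives $\E_\Q[\Phi]\ge b$.

For the converse, start from any model $\Q$ and replace $S_t$ by $\E_\Q[S_n\mid Z^1,\dots,Z^t]$, with constant decisions. This is again a model, because $L_i(S_n)=Z^iN_i(S_n)$. In it, the price of $\Phi$ is $\max_h\E_\Q[h(Z^1)\ell(S_n)]$, where $h$ ranges over the weak$^*$ compact set $\{h\in L^\infty(\nu_1):0\le h\le1\}$. The expectation is weak$^*$ continuous in $h$, since the $\Q$-law of $Z^1$ is equivalent to $\nu_1$. By the minimax theorem,
\[
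\min_{\Q\in\cQ}\E_\Q[\Phi]\le\max_h\inf_{\Q\in\cQ}\E_\Q[h(Z^1)\ell(S_n)].
\]
It remains to find, for each $h$, a model with $\E_\Q[h(Z^1)\ell(S_n)]\le b$.

Take a measure $\Q_2$ under which the law of $U_2$ is Lebesgue measure on $(0,S_0^2)$, the law of $Z^1$ is $\nu_1$, and $h(Z^1)$ is a nonincreasing function of $U_2$. To obtain it, take the decreasing rearrangement of $h$ under $\nu_1$ and draw $Z^1$ conditionally on the value of $h$. Put $\Q_1:=Z^1\Q_2$, and use \eqref{eq:como} for $i\ge2$. As before, \eqref{eq:fwd} holds.

For $r\in(0,1)$, the event $E_r:=\{h(Z^1)>r\}$ agrees up to a null set with $\{U_2<v\}$, where $v=\Q_2(E_r)$. Hence $\Q_{i+1}(E_r)=\alpha_i\circ\dots\circ\alpha_2(v)$ for $i\ge2$. With $u=\Q_1(E_r)$, \eqref{eq:chain} gives $v\le\beta_1(u)$. It follows that $\sum_jc_j\Q_j(E_r)\le b$, and therefore
\[
\E_\Q[h(Z^1)\ell(S_n)]=\int_0^1\sum_jc_j\,\Q_j(E_r)\,dr\le b.
\]

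\emph{The subhedge.} With the notation of \eqref{eq:sub},
\[
\ell(s)=c_1s^1+\gamma_2s^2-\sum_{i=2}^n\gamma_{i+1}(k_is^i-s^{i+1}).
\]
As $\gamma_{i+1}\ge0$, the function \eqref{eq:sub} is at most $\ell^+$, and \eqref{eq:tangent} turns it into a subhedge. Its first term has price at least $c_1u+\gamma_2v_2$. Since $k_i$ is a subgradient of $\alpha_i$ at $v_i$, the option $(k_is^i-s^{i+1})^+$ has price $k_iv_i-v_{i+1}$. The total price is thus at least $\ell(u,v_2,\dots,v_{n+1})=b$, so the subhedge is optimal.
\end{proof}

We finish with the example announced after Theorem~\ref{thm:main}. A second smile can pin down the law of a rate before its expiry, and then the obstruction of \cite[Example~8.1]{BNT} appears.

\begin{example}\label{ex:sharp}
Consider the caplet market with $n=2$, in units of the $T_2$-bond, and write $X=S_1^1/S_1^2$ and $B_t=S^3_t/S^2_t$. Expectations are taken under the $T_2$-forward measure. Let all option prices come from the reference model
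\[
X=e^{-\zeta-1/2},\qquad B_1=B_2=e^{\zeta-1/2},\qquad\zeta\text{ standard normal}.
\]
Suppose that the options $(B_1-KX)^+$ are also traded for all $K$. By parity, this is the same as trading the caplets on $[T_1,T_3]$.

For $k=e^{w-1/2}$ and $K=e^{2w}$, the inequality
\[
(B_1-KX)^+\le(B_1-k)^++(k-KX)^+
\]
is an equality in the reference model. So every calibrated model satisfies $\E[(B_1-k)^+]\ge\E[(B_2-k)^+]$ for all $k>0$. Since $B$ is a martingale, $B_1$ and $B_2$ have the same law, and therefore $B_1=B_2$ almost surely. The claim $1_{\{B_1\ne B_2\}}$ has robust price $0$.

A semi-static superhedge of this claim takes the form
\[
f(x)+x\,g(b_1/x)+\psi(b_2)+\Delta(x,b_1)(b_2-b_1)\ge1_{\{b_1\neq b_2\}}\qquad\text{for all }x,b_1,b_2>0,
\]
where the three static terms are integrable in the reference model. Put $x=e^{-1}/b_1$, as in that model. The function $\psi$ is finite and approximately continuous at Lebesgue-almost every $b_1$. At such a point, let $b_2\to b_1$ along a sequence with $b_2\ne b_1$ and $\psi(b_2)\to\psi(b_1)$. This gives $f(x)+x\,g(b_1/x)+\psi(b_1)\ge1$. Integrating in the reference model, we see that every superhedge costs at least $1$.
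\end{example}

\end{document}
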